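\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\sn}[1]{[\![#1]\!]}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Proj}{Proj}
\allowdisplaybreaks

\begin{document}
\title{Sharing a mini-batch between the blocks of stochastic two-step inertial Bregman PALM: sharp complexity for nonconvex and nonsmooth problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
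\maketitle

\noindent{\bf Abstract.}
We ask whether the two blocks of a stochastic proximal alternating method with the SARAH estimator can use the same mini-batch. The answer depends on the regularizer of the block that is updated first. For a sum of $n$ smooth functions, the expected number of samples needed to reach an $\varepsilon$-critical point is $O(n^{1/2}\varepsilon^{-2})$ if this regularizer is convex. After optimal tuning, the worst case is $\Theta(n^{2/3}\varepsilon^{-2})$ for sparsity constraints and $\Theta(n\varepsilon^{-2})$ for general lower semicontinuous regularizers, where the whole gain over full gradients is lost. The lower bounds allow every batch size, every restart probability and two-step inertia. We also show that one more partial gradient per sample restores the bound $O(n^{1/2}\varepsilon^{-2})$ for all regularizers.

\medskip
\noindent AMS Mathematics Subject Classification: 90C26, 90C15, 90C60, 65K10.

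\section{Introduction}

We consider the two-block finite-sum problem
\begin{equation}\label{P}
\min_{x\in\R^l,\,y\in\R^m}\ \Phi(x,y)=f(x)+H(x,y)+g(y),\qquad H=\frac1n\sum_{i=1}^nH_i,
\end{equation}
where the $H_i$ are smooth and $f,g$ are proper and lower semicontinuous. None of these functions needs to be convex. A typical application is sparse nonnegative matrix factorization (S-NMF), in which $f$ imposes nonnegativity and sparsity and $g$ imposes nonnegativity.

Bolte et al.\ \cite{BST} proposed proximal alternating linearized minimization (PALM) for \eqref{P}, and Pock and Sabach \cite{PS} added inertia. Driggs et al.\ \cite{DT} replaced the partial gradients by variance-reduced estimates, which gives the SPRING iteration
\[
\begin{cases}
x_{k+1}\in\arg\min_x\{f(x)+\langle x,G^x_k\rangle+\frac\theta2\|x-x_k\|^2\},& G_k^x\approx\nabla_xH(x_k,y_k),\\
y_{k+1}\in\arg\min_y\{g(y)+\langle y,G^y_k\rangle+\frac\theta2\|y-y_k\|^2\},& G_k^y\approx\nabla_yH(x_{k+1},y_k).
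\end{cases}
\]
Hertrich and Steidl \cite{HS} studied an inertial version. Guo, Zhao and Dong \cite{GZD} then introduced the stochastic two-step inertial Bregman PALM (STiBPALM) algorithm. For one block, estimators of SARAH type \cite{NL} give a complexity of order $\sqrt n\,\varepsilon^{-2}$ \cite{FL,LB}, even with a nonconvex regularizer \cite{XJY}. The same dependence on $n$ is given in \cite{DT} for two blocks, and by Cai et al.\ \cite{CS} for a cyclic method with convex regularizers that samples inside the loop over the blocks.

Our question comes from a detail of \cite{GZD}. Section 3 of that paper, like the description of SPRING in \cite{DT}, forms both estimates from one mini-batch $B_k$. The variance bounds in its appendix use two mini-batches $I_k^x$ and $I_k^y$. One batch is a natural implementation, since the data are then loaded once per sweep. But $x_{k+1}$ depends on $B_k$, so the increments of the error in $G_k^y$ are no longer centered, and SARAH keeps every increment until its next restart. \emph{Does variance reduction survive when the blocks share their mini-batch?}

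The bias itself is known. Xu and Yin \cite{XY} shared a batch among the blocks of a method without variance reduction. For convex regularizers they bounded the bias by a multiple of the step size. The recent paper \cite{IV} uses algorithmic stability \cite{BE} to obtain variance reduction for a minibatch-prox method, whose new point also depends on the current batch. Our treatment of convex $f$ rests on the same stability principle. To our knowledge, the effect of a discontinuous proximal map on a shared recursive estimator has not been determined before.

Let $b$ be the batch size, $1/p$ the restart probability, $M$ the Lipschitz constant of the $\nabla H_i$ and $\Delta$ a bound on the initial gap. We obtain the following results.

(1) Sharing is safe when the strong convexity modulus $\theta$ of the Bregman kernels has the order shown below. The function $g$ is arbitrary.
\begin{center}
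\begin{tabular}{lcc}
\hline
first regularizer $f$ & $\theta/M$ & samples, in units of $M\Delta/\varepsilon^2$\\
\hline
convex & $\max\{1,\sqrt{p/b}\}$ & $O(\sqrt n+b)$\\
sparsity constraint & $p^{2/3}$ & $\Theta(b^{1/3}n^{2/3})$\\
lower semicontinuous & $p$ & $\Theta(n)$\\
\hline
\end{tabular}
\end{center}
The second row follows from a new inequality for trajectories of hard thresholding (Lemma \ref{entry}).

(2) The last two rows are sharp, both in the step size and in the complexity. The example for the second row uses the two types of constraint that occur in S-NMF. In particular, the customary batch size $b=\sqrt n$ gives $n^{5/6}$ under a sparsity constraint.

(3) A corrected estimator, which still uses one batch per sweep, satisfies the first row for every $f$.

Section \ref{s2} contains two preparatory lemmas. Section \ref{s3} states the algorithm and the error bounds for the estimators, and Section \ref{s4} derives convergence from them. The worst-case examples are constructed in Section \ref{s5}. The error bounds are proved in the appendix.

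\section{Preliminaries}\label{s2}

We write $[n]=\{1,\dots,n\}$, $x(j)$ for the $j$th coordinate of $x$, $\iota_C$ for the indicator function of $C$ and $\partial$ for the limiting subdifferential. For a family $(R_i)_{i\in[n]}$ and a nonempty set $B\subseteq[n]$, put $R_B=|B|^{-1}\sum_{i\in B}R_i$. For a sequence of random vectors we use the seminorm
\[
\sn{a_k}_T=\Big(\sum_{k=0}^T\E\|a_k\|^2\Big)^{1/2}.
\]
In the seminorm of a sequence of increments $a_k-a_{k-1}$, the term $k=0$ is omitted.

\begin{definition}[support constraint]
A support constraint is a set
\[
C=\{x\in\R^l:\ \supp x\in\mathcal S,\ \ x(j)\ge0\text{ for }j\in J_+\},
\]
where $J_+\subseteq[l]$ and $\mathcal S$ is a nonempty family of subsets of $[l]$ that is closed under taking subsets.
\end{definition}

This covers $\|x\|_0\le s$, columnwise sparsity and group sparsity, each with or without nonnegativity. The first lemma is standard; part (ii) is the replace-one argument of \cite{BE}.

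\begin{lemma}[sampling]\label{samp}
Let $B$ be a uniformly random $b$-element subset of $[n]$, where $1\le b<n$.

{\rm(i)} For vectors $a_1,\dots,a_n$ we have $\E\|a_B-a_{[n]}\|^2\le b^{-1}\max_i\|a_i\|^2$.

{\rm(ii)} Let $R_1,\dots,R_n$ be $M$-Lipschitz maps. Suppose $\|X(B)-X(B')\|\le\delta$ whenever $B'$ is obtained from $B$ by replacing one element. Then $\|\E(R_B-R_{[n]})(X(B))\|\le M\delta$.
\end{lemma}

\begin{proof}
The left side in (i) is $\frac{n-b}{b(n-1)}$ times the variance of the $a_i$. For (ii), take $i$ uniformly in $B$ and, independently, $j$ uniformly in $[n]$. Let $B'$ be the image of $B$ under the transposition of $i$ and $j$. The pairs $(B',j)$ and $(B,i)$ have the same law. Hence the expectation in (ii) equals $\E[R_j(X(B'))-R_j(X(B))]$.
\end{proof}

Projection onto a support constraint is discontinuous. The next lemma shows that, if the input varies slowly, the discontinuities account for a small part of the motion.

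\begin{lemma}[changes of support]\label{entry}
Let $C$ be a support constraint, $x_0\in C$ and $x_{k+1}\in\Proj_C(x_k+a_k)$, with arbitrary vectors $a_k$. Let $F_k$ be the closed convex set $\{x\in C:\supp x\subseteq\supp x_k\}$, and put $\tilde x_{k+1}=\Proj_{F_k}(x_k+a_k)$. Then, for all integers $h\ge1$ and $t\ge0$,
\[
\sum_{k=0}^t\|x_{k+1}-\tilde x_{k+1}\|^2\le15\Big(\frac1h\sum_{k=0}^t\|x_{k+1}-x_k\|^2+h\sum_{k=1}^t\|a_k-a_{k-1}\|^2+\|x_{t+1}-x_t\|^2\Big).
\]
\end{lemma}

\begin{proof}
Say that $j$ \emph{enters} at step $k$ if $x_k(j)=0\ne x_{k+1}(j)$. Put
\[
\nu_k=\sum_{j\text{ enters at }k}x_{k+1}(j)^2,\qquad \nu_k'=\sum_{j:\,x_{k+1}(j)=0}\tilde x_{k+1}(j)^2.
\]
Both $x_{k+1}$ and $\tilde x_{k+1}$ agree with $x_k+a_k$ on their supports, and $x_{k+1}$ is at least as close to $x_k+a_k$ as $\tilde x_{k+1}$ is. Therefore
\begin{equation}\label{nu}
\nu_k-\nu_k'=\|x_{k+1}\|^2-\|\tilde x_{k+1}\|^2\ge0,\qquad \|x_{k+1}-\tilde x_{k+1}\|^2=\nu_k+\nu_k'\le2\nu_k.
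\end{equation}

Let $j$ enter at step $k\le t$ with value $c=a_k(j)$. We take $c>0$; if $c<0$, then $j\notin J_+$ and the argument is symmetric. Let $k^*$ be the first index with $k<k^*\le\min\{t,k+h-1\}$ such that $a_{k^*}(j)<c/2$ or $x_{k^*+1}(j)=0$. Until then, coordinate $j$ increases by at least $c/2$ at each step. There are four cases.
\begin{itemize}
\item If $k^*$ does not exist and $k+h-1\le t$, then $c^2\le\frac4h\sum_{i=k}^{k+h-1}(x_{i+1}(j)-x_i(j))^2$.
\item If $k^*$ does not exist and $k+h-1>t$, then $c^2\le4(x_{t+1}(j)-x_t(j))^2$.
\item If $a_{k^*}(j)<c/2$, then $c^2\le4h\sum_{i=k+1}^{k^*}(a_i(j)-a_{i-1}(j))^2$ by the Cauchy--Schwarz inequality.
\item Otherwise $x_{k^*+1}(j)=0$ and $\tilde x_{k^*+1}(j)=x_{k^*}(j)+a_{k^*}(j)\ge3c/2$. Hence $c^2\le\frac49\tilde x_{k^*+1}(j)^2$, and this square is a term of $\nu'_{k^*}$.
\end{itemize}
All steps used here precede the next entry of $j$, so no term is used for two entries. Let $\Sigma$ be the expression in parentheses in the statement. Summing over all entries gives
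\[
\sum_{k=0}^t\nu_k\le4\Sigma+\frac49\sum_{k=0}^t\nu'_k .
\]
By \eqref{nu}, $\sum_{k\le t}\nu_k\le\frac{36}5\Sigma$, and the result follows.
\end{proof}

\section{STiBPALM with a shared mini-batch}\label{s3}

Write $z_k=(x_k,y_k)$ and $d_k=(d_k^x,d_k^y)=z_{k+1}-z_k$. The following conditions are in force from now on.

\begin{assumption}\label{ass}
(i) $f$ and $g$ are proper and lower semicontinuous, and $\Phi(z_0)-\inf\Phi\le\Delta<\infty$.

(ii) Every $\nabla H_i$ is $M$-Lipschitz continuous on $\R^l\times\R^m$.

(iii) The kernels $\phi_1,\phi_2$ are $\theta$-strongly convex with $\eta$-Lipschitz gradients, and $\theta>M$.
\end{assumption}

Let $D_\phi(x,x')=\phi(x)-\phi(x')-\langle\nabla\phi(x'),x-x'\rangle$. The method of \cite{GZD} can be written as follows.

\begin{algorithm}\label{alg}
Put $d_{-1}=d_{-2}=0$. For $i=1,2$ fix deterministic sequences $\alpha_{ik},\beta_{ik}\in[0,\alpha_i]$ and $\gamma_{ik},\mu_{ik}\in[0,\gamma_i]$. For $k\ge0$ compute
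\[
\begin{cases}
u_k=x_k+\gamma_{1k}d^x_{k-1}+\gamma_{2k}d^x_{k-2},\qquad I_k^x=\alpha_{1k}d^x_{k-1}+\alpha_{2k}d^x_{k-2},\\
x_{k+1}\in\arg\min_x\{f(x)+\langle x,G_k^x-I_k^x\rangle+D_{\phi_1}(x,x_k)\},\\
v_k=y_k+\mu_{1k}d^y_{k-1}+\mu_{2k}d^y_{k-2},\qquad I_k^y=\beta_{1k}d^y_{k-1}+\beta_{2k}d^y_{k-2},\\
y_{k+1}\in\arg\min_y\{g(y)+\langle y,G_k^y-I_k^y\rangle+D_{\phi_2}(y,y_k)\}.
\end{cases}
\]
\end{algorithm}

From here on, $I_k=(I_k^x,I_k^y)$ denotes the inertial term. The subproblems are coercive under Assumption \ref{ass}. Ties are resolved by a fixed deterministic rule.

\begin{definition}[shared SARAH]
Fix $1\le b<n$ and $p>1$. Let $B_0=[n]$, and let $B_1,B_2,\dots$ be independent. With probability $1/p$ we take $B_k=[n]$ and call step $k$ a \emph{restart}; otherwise $B_k$ is a uniformly random $b$-element subset of $[n]$. The SARAH recursion for a partial gradient $\nabla_\bullet H$ along points $w_k$ is
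\[
G_k=\begin{cases}\nabla_\bullet H(w_k),&B_k=[n],\\
G_{k-1}+\nabla_\bullet H_{B_k}(w_k)-\nabla_\bullet H_{B_k}(w_{k-1}),&\text{otherwise}.\end{cases}
\]
In the shared estimator, $G_k^x$ is the recursion for $\nabla_xH$ along $w_k=(u_k,y_k)$, and $G_k^y$ is the recursion for $\nabla_yH$ along $w_k'=(x_{k+1},v_k)$.
\end{definition}

\begin{definition}[corrected SARAH]
Keep $G_k^x$ as above. Let $\widehat G_k$ be the recursion for $\nabla_yH$ along $w_k''=(x_k,v_k)$, with the same batches, and use
\[
G_k^y=\widehat G_k+\nabla_yH_{B_k}(x_{k+1},v_k)-\nabla_yH_{B_k}(x_k,v_k).
\]
\end{definition}

The corrected estimator uses the new point $x_{k+1}$ in the current step but does not store it in the recursion. It evaluates five partial gradients per sample instead of four.

Let $\E_k$ denote expectation given $B_0,\dots,B_{k-1}$. Each iterate takes finitely many values, so all seminorms below are finite. Put
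\[
\alpha=\alpha_1+\alpha_2,\qquad \gamma=\gamma_1+\gamma_2,\qquad N=(1+2\gamma)M,
\]
and let $e_k=(e_k^x,e_k^y)=(G_k^x-\nabla_xH(w_k),\,G_k^y-\nabla_yH(w_k'))$. For a fixed horizon $T$ write $D=\sn{d_k}_T$. The triangle inequality gives
\begin{equation}\label{shift}
\sn{I_k}_T\le\alpha D,\qquad \sn{(u_k-x_k,v_k-y_k)}_T\le\gamma D,\qquad M\sn{w_k-w_{k-1}}_T\le ND,
\end{equation}
and the last bound also holds for $w_k'$ and $w_k''$.

\begin{proposition}\label{err}
Consider the following four cases, of which the first three use the shared estimator.
\begin{itemize}
\item[\rm(a)] $f+\frac\theta4\|\cdot\|^2$ is convex, and $\Lambda=\max\{1,\sqrt{p/b}\}$.
\item[\rm(b)] $f=\iota_C$ for a support constraint $C$, $\phi_1=\frac\theta2\|\cdot\|^2$, $\alpha\le N$, and $\Lambda=p^{2/3}$.
\item[\rm(c)] $f$ is arbitrary, and $\Lambda=p$.
\item[\rm(d)] The corrected estimator is used, $f$ is arbitrary, and $\Lambda=\max\{1,\sqrt{p/b}\}$.
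\end{itemize}
In each case, if
\begin{equation}\label{step}
\theta\ge80N\Lambda+4\alpha,
\end{equation}
then $\sn{e_k}_T\le19N\Lambda\,\sn{d_k}_T$ for all $T\ge0$.
\end{proposition}

The proof is in Appendices A and B.

\section{Convergence analysis}\label{s4}

In this section we assume one of the cases of Proposition \ref{err}, together with \eqref{step}. The argument follows the descent and subgradient scheme of \cite{BST,DT,GZD}.

\begin{lemma}[expected descent]\label{desc}
For every $T\ge0$,
\[
\E\Phi(z_{T+1})+\frac\theta4\sum_{k=0}^T\E\|d_k\|^2\le\Phi(z_0).
\]
\end{lemma}

\begin{proof}
Compare $x_{k+1}$ with $x_k$ and $y_{k+1}$ with $y_k$ in the subproblems, and apply the descent lemma to $H$ in each block. This gives
\[
\Phi(z_{k+1})+\frac{\theta-M}2\|d_k\|^2\le\Phi(z_k)+\|d_k\|\big(\|e_k\|+\|I_k\|+M\|(u_k-x_k,v_k-y_k)\|\big).
\]
Sum over $k$ and take expectations. By the Cauchy--Schwarz inequality, \eqref{shift} and Proposition \ref{err},
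\[
\E\Phi(z_{T+1})+\Big(\frac{\theta-N}2-\alpha-19N\Lambda\Big)D^2\le\Phi(z_0).
\]
The coefficient is at least $\theta/4$ by \eqref{step}.
\end{proof}

Define the hitting time and the number of samples used by
\[
\tau=\inf\{k\ge1:\dist(0,\partial\Phi(z_k))\le\varepsilon\},\qquad W=\sum_{0\le k<\tau}|B_k|.
\]
The event $\{\tau>k\}$ is independent of $B_k$. Hence, for any choice of the parameters,
\begin{equation}\label{wald}
\E W=n+\bar b\,(\E\tau-1)\ge\bar b\,\E\tau,\qquad \bar b=\frac np+\Big(1-\frac1p\Big)b .
\end{equation}

\begin{theorem}\label{upper}
We have
\[
\sum_{k=1}^\infty\E\dist^2(0,\partial\Phi(z_k))\le\frac{16\eta^2\Delta}\theta .
\]
Consequently $\dist(0,\partial\Phi(z_k))\to0$ almost surely, and $\E\tau\le1+16\eta^2\Delta/(\theta\varepsilon^2)$.
\end{theorem}

\begin{proof}
By the optimality conditions of the subproblems, $\partial\Phi(z_{k+1})$ contains
\[
\begin{aligned}
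\mathcal A_k={}&\nabla H(z_{k+1})-\big(\nabla_xH(w_k),\nabla_yH(w_k')\big)-e_k+I_k\\
&-\big(\nabla\phi_1(x_{k+1})-\nabla\phi_1(x_k),\ \nabla\phi_2(y_{k+1})-\nabla\phi_2(y_k)\big).
\end{aligned}
\]
The difference of the first two terms has seminorm at most $(\sqrt2+\gamma)MD\le2ND$. Thus
\[
\sn{\mathcal A_k}_T\le(2N+19N\Lambda+\alpha+\eta)D\le2\eta D .
\]
Lemma \ref{desc} gives $D^2\le4\Delta/\theta$, and we let $T\to\infty$. The last claim follows from $(\tau-1)\varepsilon^2\le\sum_{k\ge1}\dist^2(0,\partial\Phi(z_k))$.
\end{proof}

\section{Worst-case examples}\label{s5}

A \emph{tuning} is a choice of $p$, of the inertial sequences and of kernels $\phi_i=\frac{\theta_i}2\|\cdot\|^2$ with $\theta_i>M$ and $\theta_i\ge2\alpha$ for $i=1,2$. The parameter condition of \cite[Lemma 4.1]{GZD} implies these two inequalities when its Lipschitz constant is $M$. Condition \eqref{step} is not required. We assume throughout this section that
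\[
K:=M\Delta/\varepsilon^2\ge100n .
\]
The first example is the usual obstruction to short steps.

\begin{lemma}\label{slow}
For every tuning there is an instance with $f=g=0$ on which $\tau\ge\theta_1\Delta/(16\varepsilon^2)$.
\end{lemma}

\begin{proof}
Let $l=1$, and let all $H_i$ equal $\int_0^x\min\{M\max\{t,0\},2\varepsilon\}\,dt$. Start at $x_0=2\varepsilon/M+\Delta/(4\varepsilon)$, where the gap is $2\varepsilon^2/M+\Delta/2\le\Delta$. The estimates are exact and $\alpha\le\theta_1/2$, so $|d_k^x|\le4\varepsilon/\theta_1$ by induction. The derivative equals $2\varepsilon$ as long as $x_k\ge2\varepsilon/M$.
\end{proof}

The next theorem is the obstruction to long steps. In it, the first block records the current batch in its support. The second block reads this record, which gives all increments of its gradient error the same sign.

\begin{theorem}\label{lower}
There is an absolute constant $c>0$ with the following property. Let $b\le n/2$, fix a tuning with $\bar p:=\min\{p,n\}\ge4$, and use the shared estimator. For each of the choices
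\begin{align*}
{\rm(i)}\quad&f=\iota_{\{x\ge0,\ \|x\|_0\le s\}},&T&=\big\lfloor c\,\bar p^2M^3\Delta/(\theta_1^2\varepsilon^2)\big\rfloor,\\
{\rm(ii)}\quad&f=\lambda\max\{\|x\|_0-s,0\},&T&=\big\lfloor c\,\bar p^2M^2\Delta/(\theta_1\varepsilon^2)\big\rfloor,
\end{align*}
there is an instance satisfying Assumption \ref{ass}, with $m=1$, $g=\iota_{\{y\ge0\}}$ and suitable $l,s,\lambda$, such that with probability at least $1/2$,
\[
\dist(0,\partial\Phi(z_k))\ge2\varepsilon\quad\text{and}\quad\Phi(z_k)-\inf\Phi\ge\frac{2\varepsilon^2k}{\theta_2}\qquad\text{for all }1\le k\le T.
\]
\end{theorem}

The proof occupies the next three subsections. We may assume $T\ge1$. Put
\[
q=\lfloor\bar p/4\rfloor\ge\bar p/8,\qquad\kappa=\frac{480\varepsilon}q,\qquad r=\frac{C_1\varepsilon}{\bar pM},\qquad c=\frac1{12C_1^2},
\]
where $C_1$ is an absolute constant fixed below.

\subsection{The intended motion of the second block}\label{s51}

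At a restart, including step $0$, put $Y_k=0$. At any other step put $Y_k=Y_{k-1}+X_k$, where
\[
X_k=\begin{cases}1-b/n,&B_{k-1}=[n],\\1-|B_k\cap B_{k-1}|/b,&\text{otherwise}.\end{cases}
\]
We shall construct the $H_i$ so that
\begin{equation}\label{Gy}
G_k^y=2\varepsilon-\kappa Y_k\qquad(0\le k<T).
\end{equation}
For the moment, define $y_k$ and $v_k$ by running the $y$-update with these values from $y_0=\Delta/(4\varepsilon)$. They are then functions of the batches alone.

\begin{lemma}\label{walk}
With probability at least $1/2$, $y_k>\varepsilon k/\theta_2$ for all $0\le k\le T$.
\end{lemma}

\begin{proof}
Divide the steps $1,2,\dots$ into consecutive groups of length $2q$. Call a group \emph{good} if it contains no restart and the sum of $X_k$ over its first $q$ steps is at least $q/4$. Since $X_k\ge0$, the sum of $Y_k$ over a good group is at least $q^2/4$.

Given the past, a group has no restart with probability at least $1-2q/p\ge1/2$. Given this as well, each $X_k\in[0,1]$ has mean $1-b/n\ge1/2$. The sum of the first $q$ of them is therefore at least $q/4$ with probability at least $1/3$. So each group is good with conditional probability at least $1/6$.

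Let $Z_\ell$ count the good groups among the first $\ell$. Since $1.1\,(5/6+1.1^{-12}/6)<1$, the sequence $1.1^{\,\ell-12Z_\ell}$ is a supermartingale. By Ville's maximal inequality, with probability at least $1-1.1^{-8}>1/2$ we have $12Z_\ell\ge\ell-7$ for all $\ell$. On this event, for $k\ge1$ and $\ell=\lfloor(k-1)/(2q)\rfloor$,
\[
\kappa\sum_{j<k}Y_j\ge120\varepsilon qZ_\ell\ge10\varepsilon q(\ell-7)\ge5\varepsilon k-80\varepsilon q .
\]

If the constraint $y\ge0$ is ignored, then $\theta_2(y_k-y_0)=-\sum_{j<k}c_{kj}G_j^y$ with $1\le c_{kj}\le2$. Indeed, the inertial coefficients are nonnegative and bounded by $\alpha_1/\theta_2$ and $\alpha_2/\theta_2$, whose sum is at most $1/2$. Hence
\[
\theta_2y_k\ge\theta_2y_0+\kappa\sum_{j<k}Y_j-4\varepsilon k\ge\varepsilon k+\theta_2y_0-80\varepsilon q>\varepsilon k,
\]
because $\theta_2y_0\ge25n\varepsilon$ and $q\le n/4$. In particular, the constraint is never active on this event.
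\end{proof}

\subsection{The instance}

Let $\Omega$ consist of $[n]$ and its $b$-element subsets. The vector $x$ has one coordinate, called a \emph{switch}, for each pair $j=(k,A)$ with $0\le k<T$ and $A\in\Omega$. Let $\delta>0$ be small and put $\vartheta=2-1/(2n)$.
\begin{itemize}
\item In case (i), the \emph{position} of a switch is $t_j=x(j)/r$. We take $s=2T$ and add $s$ \emph{reserve} coordinates. Their initial values are distinct and lie strictly between $r(1+\delta(2-1/n))$ and $r(1+2\delta)$.
\item In case (ii), the position is $t_j=1-x(j)/r$ and there are no further coordinates. We take $s=l-2T$ and $\lambda=\frac12\theta_1r^2(1-\delta\vartheta)^2$.
\end{itemize}
All switches start at position $0$.

A \emph{history} of length $|\sigma|=k\le T$ is a possible sequence $\sigma=(B_0,\dots,B_{k-1})$. Put
\[
J_\sigma=\{(k',[n]),\,(k',B_{k'}):0\le k'<k\}.
\]
Different histories have different sets $J_\sigma$. We say that $x$ is in \emph{state} $\sigma$ if $t_j\ge3/4$ for $j\in J_\sigma$ and $|t_j|\le1/4$ for every other switch. The switches in $J_\sigma$ are then called \emph{flipped}. If $k\ge1$, let $B_\sigma=B_{k-1}$, and let $v_\sigma$ be the value of $v_{k-1}$ along $\sigma$ as defined in Section \ref{s51}.

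Fix smooth functions $\pi:\R\to[0,1]$ and $\psi:\R\to\R$ such that $\pi=0$ on $(-\infty,1/4]$, $\pi=1$ on $[3/4,\infty)$, $\psi(t)=t$ for $|t|\le1/4$ and $\psi(t)=0$ for $|t|\ge3/4$. Define
\[
\Pi(x)=(\pi(t_j))_j,\qquad\chi_\sigma(x)=1-\pi\big(4\|\Pi(x)-\one_{J_\sigma}\|^2\big).
\]
Distinct vectors $\one_{J_\sigma}$ are at distance at least $1$, so the $\chi_\sigma$ have disjoint supports. In state $\sigma$ we have $\chi_\sigma=1$, the other cutoffs vanish, and all their gradients vanish. Since $\Pi$ acts coordinatewise, the chain rule bounds $r\|\nabla\chi_\sigma\|$ and $r^2\|\nabla^2\chi_\sigma\|$ by constants independent of the dimension.

Set $H_i(x,y)=2\varepsilon y+U(x)+P_i(x,y)+S_i(x)$, where
\begin{align*}
P_i(x,y)&=-\kappa\sum_{|\sigma|\ge1}\Big(\one_{i\in B_\sigma}-\frac{|B_\sigma|}n\Big)\chi_\sigma(x)\,r\sin\frac{y-v_\sigma}r,\\
S_i(x)&=-\delta\theta_1r^2\sum_{|\sigma|<T}\chi_\sigma(x)\sum_{A\in\Omega}\Big((1+\one_{i\in A})\,\psi(t_{(|\sigma|,A)})-3\sum_{k'<|\sigma|}\psi(t_{(k',A)})\Big).
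\end{align*}
In case (i) take $U(x)=\frac M6\sum_j\max\{3\theta_1r/M-x(j),0\}^2$, with the sum over the switches. In case (ii) take $U=0$.

The gradient of $U$ is $(M/3)$-Lipschitz. By disjointness of the supports, $\|\nabla^2P_i\|\le C_0\kappa/r$ with an absolute constant $C_0$. Since $\kappa/r\le3840M/C_1$, we can fix $C_1$ so that this bound is at most $M/3$. Then choose $\delta\le1/(32(T+\gamma))$ so small that $\|\nabla^2S_i\|\le M/3$ and $|S_i|\le\Delta/8$. Thus Assumption \ref{ass}(ii) holds.

Since $\sum_iP_i=0$, the objective separates:
\begin{equation}\label{sep}
\Phi(x,y)=f(x)+U(x)+S_{[n]}(x)+2\varepsilon y+\iota_{\{y\ge0\}}(y).
\end{equation}
In case (i) at most $s$ switches of a feasible point are nonzero, so the initial gap of $f+U$ is at most $3T\theta_1^2r^2/M$. In case (ii) it equals $2T\lambda\le T\theta_1r^2$. Both are at most $\Delta/4$ by the choice of $c$. The terms $S_{[n]}$ and $2\varepsilon y$ contribute at most $\Delta/4$ and $\Delta/2$. This verifies Assumption \ref{ass}(i).

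\subsection{The motion of the first block}

\begin{lemma}\label{state}
For every realization and every $k\le T$, both $x_k$ and $u_k$ are in state $(B_0,\dots,B_{k-1})$.
\end{lemma}

\begin{proof}
The claim holds for $k=0$. Suppose it holds up to some $k<T$. Then $\nabla_xP_i$ vanishes at $w_0,\dots,w_k$. The function $U$ is common to all components, so its gradient is estimated exactly. The point $x_{k+1}$ is a proximal point of $f/\theta_1$ at the \emph{trial point} $x_k+(I_k^x-G_k^x)/\theta_1$.

Put $\varrho_k(A)=|A\cap B_k|/|B_k|$. This equals $1$ for $A\in\{B_k,[n]\}$ and is at most $1-1/n$ for all other $A\in\Omega$. By the SARAH recursion, the $S_i$ contribute to the trial position of the switch $j=(k',A)$ the amount
\[
\begin{cases}
0,&k<k',\\
\delta(1+\varrho_k(A)),&k=k',\\
-3\delta\,\one_{j\text{ not flipped}}+\delta(\varrho_{k'}(A)-\varrho_{k'+1}(A))\,\one_{\text{no restart at }k'+1,\dots,k},&k>k'.
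\end{cases}
\]
For $k>k'$ this lies in $[0,\delta]$ if $j$ is flipped, and in $[-4\delta,-2\delta]$ if it is not. Call $(k,[n])$ and $(k,B_k)$ the \emph{new} switches; they coincide at a restart.

\emph{Case} (i). We include the following in the induction. Unflipped switches have remained at $0$. Flipped switches have nondecreasing positions that are at least $1+2\delta$. Each reserve coordinate keeps its initial value until it becomes zero, and then stays zero. Finally, $\|x_k\|_0=s$.

The contribution of $U$ to a trial position is always nonnegative, and it equals $1$ for an unflipped switch. Hence the new switches have trial position $1+2\delta$, and the other unflipped switches have at most $1+\delta(2-1/n)$. The trial position of a flipped switch is at least its current position. Nonzero reserve coordinates are unchanged in the trial point, and the others are nonpositive there.

At least $s-2k\ge2$ reserve coordinates are nonzero. So the projection is unique: it keeps the flipped switches, admits the new ones, and sets the same number of smallest nonzero reserve coordinates to zero. All the asserted properties persist. Extrapolation leaves the unflipped switches at $0$ and does not decrease the flipped ones.

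\emph{Case} (ii). Consider first the proximal map of $\lambda\|\cdot\|_0/\theta_1$. It sends a switch with trial position in $(\delta\vartheta,2-\delta\vartheta)$ to position $1$, and leaves a trial position below $\delta\vartheta$ unchanged. We follow each switch inductively.

A switch $(k',A)$ rests at $0$ before step $k'$. A new switch has trial position $2\delta$ and jumps to $1$. Its later trial positions lie in $[1,3/2+\delta]$, so it stays at $1$. Any other switch moves at step $k'$ to a position in $[\delta,\delta\vartheta)$. Its later increments lie in $[-8\delta,0]$, since the $S_i$ contribute an amount in $[-4\delta,-2\delta]$ and $\alpha/\theta_1\le1/2$. So it never flips, and both its position and its extrapolated position have absolute value at most $8\delta(T+\gamma)\le1/4$. Flipped switches have extrapolated position at least $1$.

The thresholded point has at most $2T$ zero coordinates, so $f$ agrees there with its minorant $\lambda(\|\cdot\|_0-s)$. It is therefore also the unique proximal point of $f/\theta_1$.
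\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We check \eqref{Gy} by induction. If it holds before step $k$, then $v_0,\dots,v_k$ are as in Section \ref{s51}. By Lemma \ref{state}, for $j\le k$,
\[
\nabla_yH_i(x_{j+1},v_j)=2\varepsilon-\kappa\big(\one_{i\in B_j}-|B_j|/n\big).
\]
At a restart this gives $G_k^y=2\varepsilon$. Otherwise, averaging over $i\in B_k$ for $j=k$ and $j=k-1$ gives $G_k^y-G_{k-1}^y=-\kappa X_k$. This proves \eqref{Gy}.

On the event of Lemma \ref{walk} we have $y_k>\varepsilon k/\theta_2$. By \eqref{sep}, every subgradient at $z_k$ then has $y$-component $2\varepsilon$, and $\Phi(z_k)-\inf\Phi\ge2\varepsilon y_k$.
\end{proof}

\begin{remark}[the step sizes are sharp]
Take $\theta_1=\theta_2=\theta$, $b\le n/2$ and $4\le p\le n$. Theorem \ref{lower} gives $\E\Phi(z_T)-\inf\Phi\ge\varepsilon^2T/\theta$. For a small absolute constant $c'>0$, this exceeds $\Delta$ if $\theta\le c'Mp^{2/3}$ in case (i), and if $\theta\le c'Mp$ in case (ii). Then $\E\Phi(z_T)>\Phi(z_0)$. So the orders of $\Lambda$ in cases (b) and (c) cannot be reduced in Lemma \ref{desc}. In particular, the expected descent obtained in \cite[Lemma 4.1]{GZD} for $\theta$ of order $M\sqrt p$ does not extend to a shared batch. The examples say nothing against that lemma for independent batches.
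\end{remark}

\subsection{The resulting complexity}

For a class of regularizers $f$ and a batch size $b$, let $Q_b$ be the infimum over tunings of the supremum of $\E W$. The supremum is over all instances, in all dimensions, that satisfy Assumption \ref{ass} with the given $n,M,\Delta$ and have $f$ in the class.

\begin{theorem}\label{main}
Let $1\le b<n$ and $K=M\Delta/\varepsilon^2\ge100n$. The following bounds hold with absolute constants. For the shared estimator,
\[
Q_b=\begin{cases}
O\big((\sqrt n+b)K\big)&\text{for convex }f,\\
\Theta\big(b^{1/3}n^{2/3}K\big)&\text{for indicators of support constraints},\\
\Theta(nK)&\text{for proper lower semicontinuous }f.
\end{cases}
\]
For the corrected estimator, $Q_b=O((\sqrt n+b)K)$ in all three classes.
\end{theorem}

\begin{proof}
For the upper bounds take $\alpha=\gamma=0$, $p=n/b$ and $\theta_1=\theta_2=80M\Lambda$. Then $\bar b\le2b$, so Theorem \ref{upper} and \eqref{wald} give $\E W\le n+2560\,b\Lambda K$. Here $b\Lambda$ equals $\max\{b,\sqrt n\}$ in cases (a) and (d), $b^{1/3}n^{2/3}$ in case (b), and $n$ in case (c).

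For the lower bounds fix any tuning, and note that $\bar b\ge\max\{b,n/\bar p\}$. The instance of Lemma \ref{slow} belongs to every class. If $b>n/2$ or $\bar p<4$, it already gives $\E W\ge nK/64$.

Otherwise Theorem \ref{lower} applies and gives $\E\tau\ge(T+1)/2$. Taking the worse of this instance and that of Lemma \ref{slow}, we find that $\E\tau$ is at least a constant times
\[
\frac\Delta{\varepsilon^2}\max\Big\{\theta_1,\frac{\bar p^2M^3}{\theta_1^2}\Big\}\ge\bar p^{2/3}K
\qquad\text{or}\qquad
\frac\Delta{\varepsilon^2}\max\Big\{\theta_1,\frac{\bar p^2M^2}{\theta_1}\Big\}\ge\bar pK
\]
in the second and third class, respectively. Now apply \eqref{wald}, using $\bar b\ge b^{1/3}(n/\bar p)^{2/3}$ for the second class and $\bar b\ge n/\bar p$ for the third.
\end{proof}

\section{Conclusion}

With a shared mini-batch, SARAH keeps its $\sqrt n$ bound when the first regularizer is convex. The best worst-case dependence becomes $n^{2/3}$ under a sparsity constraint and $n$ in general. Since $g$ plays no role in the upper bounds, the order of the blocks matters: for constraints of the S-NMF type, updating the convex block first recovers $\sqrt n$. When neither regularizer is convex, the corrected estimator does so.

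The lower bounds concern this algorithm with fixed Euclidean kernels, and they use nonquadratic components in very high dimension. We have not determined the exact exponents for quadratic components or for the plain penalty $\lambda\|x\|_0$.

\appendix
\section*{Appendix}
\section{Error bounds for cases (a) and (d)}

Fix $T$ and recall that $D=\sn{d_k}_T$. Let $\mathsf e_k$ be the error of any one SARAH recursion. Put $\xi_k=0$ at restarts and $\xi_k=\mathsf e_k-\mathsf e_{k-1}$ otherwise, and let $\bar\xi_k=\E_k\xi_k$.

\begin{lemma}\label{rec}
With $\rho=1-1/(2p)$,
\begin{equation}\label{rec1}
\sn{\mathsf e_k}_T^2\le2p\sum_{t=0}^T\rho^{T-t}\sn{\bar\xi_k}_t^2+2p\,\sn{\xi_k}_T^2.
\end{equation}
In particular,
\begin{equation}\label{rec2}
\sn{\mathsf e_k}_T\le2p\,\sn{\bar\xi_k}_T+\sqrt{2p}\,\sn{\xi_k}_T.
\end{equation}
\end{lemma}

\begin{proof}
The error vanishes at restarts. For $k\ge1$, Young's inequality gives
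\[
\E_k\|\mathsf e_k\|^2=\Big(1-\frac1p\Big)\|\mathsf e_{k-1}\|^2+2\langle\mathsf e_{k-1},\bar\xi_k\rangle+\E_k\|\xi_k\|^2\le\rho\|\mathsf e_{k-1}\|^2+2p\|\bar\xi_k\|^2+\E_k\|\xi_k\|^2.
\]
Take expectations, iterate from $\mathsf e_0=0$, sum over $k\le T$, and use $\sum_{j\ge0}\rho^j=2p$.
\end{proof}

The points $w_k$ and $w_k''$ are determined before $B_k$ is drawn. For the recursions along them $\bar\xi_k=0$, and $\sn{\xi_k}_T\le ND/\sqrt b$ by Lemma \ref{samp}(i) and \eqref{shift}. Hence
\begin{equation}\label{ex}
\sn{e_k^x}_T\le\sqrt{2p/b}\,ND,\qquad\sn{\widehat G_k-\nabla_yH(w_k'')}_T\le\sqrt{2p/b}\,ND.
\end{equation}

\begin{proof}[Proof of Proposition \ref{err}(d)]
We have $\|e_k^y\|\le\|\widehat G_k-\nabla_yH(w_k'')\|+2M\|d_k\|$. By \eqref{ex}, $\sn{e_k}_T\le(2\sqrt{2p/b}+2)ND\le5N\Lambda D$.
\end{proof}

From now on $\xi_k$ refers to the shared recursion $G_k^y$. Given the past, define the $M$-Lipschitz maps $R_i(x)=\nabla_yH_i(x,v_k)-\nabla_yH_i(w_{k-1}')$. If step $k$ is not a restart, then
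\begin{equation}\label{xi}
\xi_k=(R_{B_k}-R_{[n]})(x_{k+1}).
\end{equation}

\begin{proof}[Proof of Proposition \ref{err}(a)]
Condition on the past and on the absence of a restart at step $k$, and write $\|\cdot\|_{L^2}$ for the conditional root mean square. Put $\delta_k=M\|w_k-w_{k-1}\|$.

The $x$-subproblem is $(\theta/2)$-strongly convex, so its solution is a $(2/\theta)$-Lipschitz function of $G_k^x$. Replacing one element of $B_k$ changes $G_k^x$ by at most $2\delta_k/b$, and thus changes $x_{k+1}$ by at most $4\delta_k/(\theta b)$. Lemma \ref{samp}(ii) and \eqref{shift} give
\[
\sn{\bar\xi_k}_T\le\frac{4MND}{\theta b}.
\]

Let $\bar x$ solve the subproblem with $G_k^x$ replaced by its conditional mean. By Lemma \ref{samp}(i), $\|x_{k+1}-\bar x\|_{L^2}\le2\delta_k/(\theta\sqrt b)$. The same lemma, applied to the vectors $R_i(\bar x)$, yields
\[
\begin{aligned}
\|\xi_k\|_{L^2}&\le\frac M{\sqrt b}\|(\bar x,v_k)-w'_{k-1}\|+2M\|x_{k+1}-\bar x\|_{L^2}\\
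&\le\frac M{\sqrt b}\|w_k'-w_{k-1}'\|_{L^2}+\frac{6M\delta_k}{\theta\sqrt b}.
\end{aligned}
\]
Multiplying by $\sqrt{1-1/p}$ and using \eqref{shift}, we get $\sn{\xi_k}_T\le(1+6M/\theta)ND/\sqrt b\le2ND/\sqrt b$. Finally, \eqref{rec2}, \eqref{ex} and $\theta\ge80M\sqrt{p/b}$ give
\[
\sn{e_k}_T\le\Big(\frac{8pM}{\theta b}+3\sqrt{\frac{2p}b}\Big)ND\le5N\Lambda D.\qedhere
\]
\end{proof}

\section{Error bounds for cases (b) and (c)}

By \eqref{xi}, $\|\xi_k\|\le2M\|w_k'-w_{k-1}'\|$. Moreover, $R_{B_k}-R_{[n]}$ is $2M$-Lipschitz and has conditional mean zero at any point $\bar x_k$ determined by $B_0,\dots,B_{k-1}$. Therefore
\begin{equation}\label{crude}
\sn{\xi_k}_T\le2ND,\qquad\|\bar\xi_k\|\le2M\,\E_k\|x_{k+1}-\bar x_k\|.
\end{equation}

\begin{proof}[Proof of Proposition \ref{err}(c)]
Take $\bar x_k=x_k$. Then \eqref{rec2}, \eqref{ex} and \eqref{crude} give $\sn{e_k}_T\le(4p+3\sqrt{2p})ND\le9pND$.
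\end{proof}

\begin{proof}[Proof of Proposition \ref{err}(b)]
Here $x_{k+1}\in\Proj_C(x_k+a_k)$ with $a_k=(I_k^x-G_k^x)/\theta$. For $k\ge1$,
\[
G_k^x-G_{k-1}^x=\nabla_xH_{B_k}(w_k)-\nabla_xH_{B_k}(w_{k-1})-\one_{B_k=[n]}\,e^x_{k-1}.
\]
The last term has seminorm at most $p^{-1/2}\sn{e_k^x}_T\le\sqrt2ND$, by independence and \eqref{ex}. Since $\alpha\le N$, it follows from \eqref{shift} and \eqref{step} that
\[
\sn{a_k-a_{k-1}}_T\le\zeta D,\qquad\zeta:=\frac{5N}\theta\le\frac1{16p^{2/3}}.
\]

With the notation of Lemma \ref{entry}, take $\bar x_k=\Proj_{F_k}(x_k+a_{k-1})$ for $k\ge1$. This point does not depend on $B_k$. Because $F_k$ is convex,
\[
\|x_{k+1}-\bar x_k\|^2\le2\|x_{k+1}-\tilde x_{k+1}\|^2+2\|a_k-a_{k-1}\|^2.
\]
Apply Lemma \ref{entry} with $h=\lceil1/\zeta\rceil$, so that $1/h+h\zeta^2\le3\zeta$. Together with \eqref{crude} and $\bar\xi_0=0$, this gives, for every $t\le T$,
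\[
\sn{\bar\xi_k}_t^2\le8M^2\big(46\zeta D^2+15\,\E\|d_t\|^2\big).
\]
Insert this in \eqref{rec1}, using $\sum_t\rho^{T-t}\le2p$ and $\sum_t\rho^{T-t}\E\|d_t\|^2\le D^2$. We obtain
\[
\sn{e_k^y}_T^2\le16pM^2(92p\zeta+15)D^2+8pN^2D^2\le(92p^{4/3}+248p)N^2D^2.
\]
Adding $\sn{e_k^x}_T^2\le2pN^2D^2$ gives $\sn{e_k}_T^2\le342\,p^{4/3}N^2D^2\le(19N\Lambda D)^2$.
\end{proof}

\end{document}
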